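# Optimal superimposed methods for nonexpansive mappings with a prescribed numerical range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonexpansive self-mapping of a real Hilbert space that has a fixed point. An example is the superposition of the forward–backward mappings of a mixed equilibrium problem and a variational inclusion with a common solution. Suppose that the derivatives of $(I+S)(I-S)^{-1}$ have numerical range in a known closed convex set $K$ which lies in the right half-plane, is symmetric about the real axis and contains $[0,\infty)$. We construct a method, using only evaluations of $S$ and linear combinations, that converges strongly to the fixed point $x^*$ of minimum norm. Its residual after $N$ evaluations is $O(\|x^*\|/r_K(N))$, where $r_K$ is determined by an explicit integral. In infinite dimension, no deterministic method has a better worst-case order, even on affine mappings. The constants in both bounds are absolute.

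**Keywords:** Variational inclusion; Mixed equilibrium problem; Minimum norm solution; Numerical range; Acceleration; Oracle complexity.

**2020 Mathematics Subject Classification:** 47H09; 47J25; 47A12; 65J15; 90C60.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Denote by $\Gamma$ the set of points $x\in C$ that solve both a mixed equilibrium problem and a variational inclusion:
$$F(x,y)+G(x,y)+\langle Bx,y-x\rangle\ge0\quad\forall y\in C,\qquad 0\in Ax+Rx. \tag{1.1}$$
Here $F,G$ are monotone bifunctions, $R$ is maximal monotone, and $A,B$ are $\alpha$- and $\beta$-inverse strongly monotone. Yao, Liou and Wong [22] found the point of $\Gamma$ of minimum norm, without projections, by inserting a vanishing regularization into the superimposed mapping
$$S=T_\mu(I-\mu B)J_\lambda^R(I-\lambda A),\qquad 0<\lambda<2\alpha,\quad 0<\mu<2\beta. \tag{1.2}$$
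The mappings $T_\mu$ and $J^R_\lambda$ are the resolvents of $F+G$ and $R$. We take all four factors to be defined on $H$. The two forward–backward mappings are then averaged, so $\mathrm{Fix}(S)=\Gamma$ whenever $\Gamma\ne\emptyset$ (see [2, Chapter 4]). We ask how many evaluations of $S$ such a method needs.

For general nonexpansive mappings, the iteration of Halpern [8] reduces the residual $\|x-Sx\|$ at the rate $1/N$, as shown by Sabach and Shtern [20] and Lieder [14]. See Chen [6] for its relation to regularization. Park and Ryu [19] proved that this rate is exactly optimal, and Jang and Ryu [9] showed that access to derivatives does not help. When $I-S$ is a gradient, the optimal rate is $1/N^2$; see Nemirovsky [16], Kim and Fessler [10], and Lan, Ouyang and Zhang [12].

For linear equations there is a complete scale between these two cases. Convergence is estimated through the numerical range and the potential theory of its complement; see Eiermann [7], Nevanlinna [17] and Beckermann [3]. Azizian et al. [1] applied spectral shapes to games, where linearization gives local results. Linearization gives no global rate, because the derivatives at different iterates need not commute, and there is no objective function to use instead.

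In this paper we show that the linear rates hold globally for nonlinear mappings. Let $K$ be a closed convex subset of the right half-plane, symmetric about the real axis and containing $[0,\infty)$. Let $\vartheta(r)$ be the largest argument of a point of $K$ of modulus $r$, and put
$$n_K(r)=\exp\int_1^r\frac{\pi}{2\pi-2\vartheta(s)}\,\frac{ds}{s}\quad(r\ge1),\qquad r_K=\text{the inverse function of }n_K. \tag{1.3}$$
Consider the mappings $S$ for which the derivatives of $(I+S)(I-S)^{-1}$ have numerical range in $K$. The precise definition, given in Section 2, requires neither smoothness nor invertibility. We prove that the best residual that a deterministic method can guarantee on this class with $N$ evaluations, in infinite dimension, is
$$\frac{\|x^*\|}{r_K(N)}\quad\text{up to absolute constants.}$$
It is attained by a method that converges strongly to $x^*$. The half-plane gives $1/N$ and the half-line gives $1/N^2$. Other sets give rates with several regimes or with fractional powers of $\log N$. We also prove a superposition rule that produces a set $K$ for (1.2) from its factors.

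The main step fills in the trajectory of the iteration with a surface and uses a different supporting line of $K$ at each depth of that surface. This turns a pointwise condition on derivatives into a global inequality for the iterates. The construction is related to the extension technique of Caffarelli and Silvestre [5] and Kwaśnicki [11]. The resulting inequality is an integral quadratic constraint in the tradition of Zames and Falb [23], Megretski and Rantzer [15], and Lessard, Recht and Packard [13]. Repeated regularization is used in the spirit of [12], and the lower bound follows the polynomial method of [16].

## 2 Preliminaries

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. The inner product of the complexification $H_{\mathbb C}$ is linear in its first variable.

A *surface* is a Lipschitz mapping $X$ from an open subset of the $(s,y)$-plane into $H$. It is differentiable almost everywhere, and we set $\partial X=X_s+iX_y$. For two surfaces,
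$$\langle\partial X,\partial Y\rangle=\langle X_s,Y_s\rangle+\langle X_y,Y_y\rangle+i\big(\langle X_y,Y_s\rangle-\langle X_s,Y_y\rangle\big). \tag{2.1}$$

Let $K\subset\mathbb C$ be closed and convex. A Lipschitz mapping $S:H\to H$ is *of type $K$* if, for every surface $X$,
$$\langle\partial X+\partial(SX),\,\partial X-\partial(SX)\rangle\in\|\partial X-\partial(SX)\|^2K\quad\text{a.e.} \tag{2.2}$$
For $S$ of class $C^1$, this means that
$$\langle u+S'(x)u,u-S'(x)u\rangle\in\|u-S'(x)u\|^2K,\quad\forall x\in H,\ u\in H_{\mathbb C}.$$
In terms of $D=(I-S)/2$, condition (2.2) reads
$$\langle\partial X,\partial(DX)\rangle\in\|\partial(DX)\|^2(1+K). \tag{2.3}$$

**Lemma 2.1.** *(i) A Lipschitz mapping is of type $\{\mathrm{Re}\,\zeta\ge0\}$ if and only if it is nonexpansive.*

*(ii) If $A=\nabla f$ is $\alpha$-inverse strongly monotone on $H$ and $\lambda>0$, then $I-\lambda A$ is of type $[2\alpha/\lambda-1,\infty)$. In particular, proximity operators are of type $[1,\infty)$.*

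*Proof.* (i) The real part of the left side of (2.2) is $\|\partial X\|^2-\|\partial(SX)\|^2$. This is nonnegative when $S$ is nonexpansive. For the converse, take $X=x+s(x'-x)$ and integrate in $s$.

(ii) Put $Y=AX$. Difference quotients give $\mathrm{Re}\langle\partial X,\partial Y\rangle\ge\alpha\|\partial Y\|^2$. Mollifying $X$ shows that, as distributions,
$$\mathrm{Im}\langle\partial X,\partial Y\rangle=\partial_s\langle Y,X_y\rangle-\partial_y\langle Y,X_s\rangle .$$
The right side is $(f\circ X)_{ys}-(f\circ X)_{sy}=0$, and the first assertion follows. For a proximity operator, take $f$ to be the Moreau envelope and $\lambda=\alpha=1$. □

We call $K$ *admissible* if it is closed, convex, symmetric about the real axis, and $[0,\infty)\subset K\subset\{\mathrm{Re}\,\zeta\ge0\}$. Then $K+[0,\infty)=K$ and
$$K\cap\{|\zeta|=r\}=\{re^{i\varphi}:|\varphi|\le\vartheta(r)\},$$
where $\vartheta$ is nonincreasing with values in $[0,\pi/2]$. Hence
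$$(r'/r)^{1/2}\le n_K(r')/n_K(r)\le r'/r,\qquad 1\le r\le r'. \tag{2.4}$$
We put $n_K(r)=1$ for $0<r<1$.

**Lemma 2.2.** ([4, 8]) *Let $S:H\to H$ be nonexpansive, with fixed point $x^*$ of minimum norm. The zero $x_t$ of $(I-S)/2+tI$ satisfies $\|x_t\|\le\|x^*\|$, and $x_t\to x^*$ as $t\to0^+$.*

The next lemma is the Carleman–Tsuji estimate of harmonic measure, after the inversion $\zeta\mapsto1/\zeta$.

**Lemma 2.3.** ([21, Theorem III.67]) *Let $u\ge0$ be continuous on $\{|\zeta|\ge2\}\cup\{\infty\}$ and subharmonic in its interior. Let $\varrho\ge16$, and suppose that $u(re^{i\varphi})=0$ for $4\le r\le\varrho/2$ and $|\varphi|\le\vartheta(r)$. Then*
$$\max_{|\zeta|=\varrho}u\lesssim\exp\Big(-\int_4^{\varrho/2}\frac{\pi}{2\pi-2\vartheta(r)}\frac{dr}r\Big)\max_{|\zeta|=2}u .$$

For square summable sequences in $H$, and for square integrable functions on $\mathbb R$, we denote the inner product by $(\cdot,\cdot)$. Fourier transforms have kernel $e^{-ik\omega}$ or $e^{-is\omega}$. A symbol $m(\omega)$ and its Fourier multiplier are denoted by the same letter. Symbols defined for $\omega>0$ are extended by $m(-\omega)=\overline{m(\omega)}$. One-sided sequences are extended by zero.

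## 3 Results

Until Theorem 3.5, $K$ is admissible and $S$ is of type $K$. Then $D=(I-S)/2$ is firmly nonexpansive. For $t\ge0$ and $v\in H$, set
$$D_{t,v}x=Dx+t(x-v).$$
For $t>0$, this operator is bijective, $t$-strongly monotone and $(1+t)^{-1}$-inverse strongly monotone. Denote its zero by $x_{t,v}$.

To approximate $x_{t,v}$, fix an integer $\ell\ge1$. Let $\chi_k$ increase linearly from $0$ to $1$ on $[0,\ell]$, equal $1$ on $[\ell,2\ell]$, decrease linearly to $0$ on $[2\ell,3\ell]$, and vanish elsewhere. Given $x_0$ and real coefficients $g_j$, define
$$w_k=D_{t,v}x_k-(1-\chi_k)D_{t,v}x_0,\qquad x_k=x_0-\sum_{j=1}^kg_jw_{k-j},\qquad \bar x=\frac1\ell\sum_{k=\ell}^{2\ell-1}x_k. \tag{3.1}$$
Computing $\bar x$ takes at most $2\ell$ evaluations of $S$.

**Theorem 3.1.** *For each $\eta\in(0,1)$ there is a constant $c(\eta)$ with the following property. For every admissible $K$ and $0<t\le1$, there are $\ell\le c(\eta)n_K(1/t)$ and coefficients $g_j$, depending only on $K,t,\eta$, such that*
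$$\|\bar x-x_{t,v}\|\le\frac\eta t\|D_{t,v}x_0\|$$
*for every $S$ of type $K$ and all $v,x_0\in H$.*

*Proof.* Put $r_0=D_{t,v}x_0$ and $\Phi\rho=D_{t,v}^{-1}(\rho+r_0)-x_0$. Then $\Phi0=0$, $\Phi$ is $1/t$-Lipschitz, and
$$\langle\Phi\rho-\Phi\rho',\rho-\rho'\rangle\ge\max\{\tfrac12\|\rho-\rho'\|^2,\ t\|\Phi\rho-\Phi\rho'\|^2\}. \tag{3.2}$$
For a surface $Y$, let $X=x_0+\Phi Y$. Then $\partial Y=\partial(DX)+t\,\partial X$, and monotonicity gives $\|\partial(DX)\|\le\|\partial Y\|$. Since $0\in K$ and $K+[0,\infty)=K$, (2.3) yields
$$\langle\partial(\Phi Y),\partial Y\rangle\in\|\partial Y\|^2K\quad\text{a.e.} \tag{3.3}$$

We use parameters $0<\gamma\le1/4$, $\varepsilon>0$ and $L\ge1$, which will be fixed in this order as absolute constants, and a real number $n\ge L$. In Steps 1–3, implied constants do not depend on these parameters.

**Step 1.** We choose a supporting line of $K$, or a line outside it, for each depth $y$.

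For $0\le y<L$, set $P(y)=y$ and $\theta_0(y)=\pi/2$. For $y\ge L$, set $P(y)=Lr_K(y/L)$ and $\theta_0(y)=\vartheta(P(y)/L)$. By (1.3),
$$yP'(y)/P(y)=2-2\theta_0(y)/\pi\in[1,2]\quad\text{a.e.} \tag{3.4}$$
Define
$$\theta(y)=\gamma\int_0^1x^{\gamma-1}\theta_0(xy)\,dx\quad(y\le n),\qquad\theta(y)=\theta(n)\quad(y\ge n).$$
This function is positive, nonincreasing and Lipschitz. It satisfies $\theta\ge\theta_0$, and $-y\theta'=\gamma(\theta-\theta_0)$ a.e. on $(0,n)$. The measure $d\nu=-\theta'dy$ is carried by $[L,n]$, and
$$\nu([y,\infty))\le\theta(y),\qquad d\nu\le\gamma\theta\,\frac{dy}y,\qquad\int_0^n(\theta-\theta_0)\frac{dy}y\le\frac\pi{2\gamma}. \tag{3.5}$$

Put $W=a+ib=\sin\theta-i\cos\theta$ and $h(y)=L^{-1}\int_0^yP\,d\nu$. Given $\zeta\in K$, write $|\zeta|=P(y')/L$. Then $|\arg\zeta|\le\theta(y')$, so
$$\mathrm{Re}(W(y)\zeta)=|\zeta|\sin(\theta(y)+\arg\zeta)\ge-\frac{P(y')}L\big(\theta(y')-\theta(y)\big)_+\ge-h(y). \tag{3.6}$$

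To measure the local variation of $\theta$, let $\kappa(x)=\min\{x,1/x\}^{1/2}$ and
$$\Delta(y)=\gamma\kappa(y)+\int\kappa(y/y')\,d\nu(y').$$
From (3.5) and $\kappa(xx')\ge\kappa(x)\kappa(x')$, we get
$$\Delta\le8\gamma,\qquad\int_0^\infty\Delta\,\frac{dy}y\le8,\qquad\Delta(y')\ge\kappa(y'/y)\Delta(y). \tag{3.7}$$
The middle bound reflects the bounded total turning of a convex curve. It is the reason that our constants do not depend on $K$. For $\omega>0$, write
$$\delta=\Delta(1/\omega),\qquad P_\omega=P(\min\{n,1/\omega\}),\qquad q(\omega)=(\omega\delta+1/n)P_\omega .$$
By (3.4),
$$q(\omega)\ge\frac{P(n)}{n(1+n^2\omega^2)}. \tag{3.8}$$

**Step 2.** We show that, if $L$ exceeds an absolute constant, there are symbols $m$ and $Q\ge0$ such that
$$(\Phi\rho,m\rho)\ge\big(\rho,(\omega^2/6-Q)\rho\big),\quad\forall\rho\in\ell^2(\mathbb Z;H), \tag{3.9}$$
and, for $0<\omega\le\pi$,
$$\mathrm{Re}\,m\ge0,\qquad|m-\omega W(1/\omega)|\lesssim\omega(\delta+\omega),\qquad Q\lesssim L^{-1}\min\{q,\omega P(n)\}. \tag{3.10}$$

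Fix $\omega>0$. Put $Z=W$ on $[n,\infty)$, and solve backwards the equation
$$Z'=\omega a(V^2-1),\qquad V=(Z-ib)/a. \tag{3.11}$$
At a point where $\mathrm{Re}\,Z=0$, the derivative $Z'$ would be real and negative. Therefore $\mathrm{Re}\,Z>0$ and $\mathrm{Re}\,V>0$ as long as the solution exists. The difference $E=Z-W$ satisfies $E'=\omega(V+1)E-W'$. Hence, by (3.5),
$$|E(y)|\le\int_y^\infty e^{-\omega(y'-y)}d\nu(y')\le\theta(y)\min\Big\{1,\frac\gamma{\omega y}\Big\}. \tag{3.12}$$
So the solution exists down to $y=0$. Since $V=1+E/a$ and $a\ge2\theta/\pi$, we have $|V|,|Z|\le3$, and $\mathrm{Re}\,V\ge1/2$ when $\omega y\ge1$. Consequently,
$$u_\omega(y)=\exp\Big(-\omega\int_0^yV\Big)\quad\text{satisfies}\quad|u_\omega|^2\le e^{1-\omega y},\quad|u_\omega'|\le3\omega|u_\omega|.$$
Define
$$M(\omega)=\omega Z(0),\qquad Q(\omega)=\int_0^\infty h\,\big(\omega^2|u_\omega|^2+|u_\omega'|^2\big)\,dy.$$
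From $|Z'|\le4\omega|E|$ and (3.12),
$$|Z(0)-W(1/\omega)|\le|E(1/\omega)|+4\omega\int_0^{1/\omega}|E|\,dy\lesssim\int\min\{1,\omega y\}e^{-\omega y}d\nu\lesssim\delta. \tag{3.13}$$
Fubini's theorem gives $Q(\omega)\lesssim L^{-1}\omega\int Pe^{-\omega y}d\nu$. Thus $Q\lesssim L^{-1}\omega P(n)$. By (3.4), $P(y)e^{-\omega y}\lesssim P(1/\omega)\kappa(\omega y)$, so also $Q\lesssim L^{-1}\omega\delta P(1/\omega)$. These two bounds give the estimate of $Q$ in (3.10), as well as $Q\lesssim1/L$ for $\omega\ge\pi$.

Now take $\rho\in L^2(\mathbb R;H)$ whose transform has compact support in $\mathbb R\setminus\{0\}$. On the upper half-plane, define
$$Y(s,y)=\frac1{2\pi}\int e^{i\omega s}u_\omega(y)\frac{\hat\rho(\omega)}{1+M(\omega)}\,d\omega,\qquad X=\Phi Y.$$
Both are surfaces, and they and their first derivatives are square integrable. By (2.1), (3.3) and (3.6),
$$\langle X_s,aY_s+bY_y\rangle+\langle X_y,aY_y-bY_s\rangle+h\|\partial Y\|^2\ge0\quad\text{a.e.} \tag{3.14}$$
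The definition of $u_\omega$ and (3.11) give
$$au_\omega'-ib\omega u_\omega=-\omega Zu_\omega,\qquad(Zu_\omega)'=-a\omega u_\omega+ibu_\omega'.$$
These identities say that $(aY_s+bY_y)_s+(aY_y-bY_s)_y=0$, and that the trace of $aY_y-bY_s$ at $y=0$ is $-MY_0$, where $Y_0=Y(\cdot,0)$. Integrating (3.14) by parts therefore removes all interior values of $X$ and leaves
$$(\Phi Y_0,MY_0)+(Y_0,QY_0)\ge0.$$
Since $MY_0=\rho-Y_0$, monotonicity gives $(\Phi\rho-\Phi Y_0,MY_0)\ge0$. Using also $|1+M|\ge1$, we obtain
$$\Big(\Phi\rho,\frac M{1+M}\rho\Big)+(\rho,Q\rho)\ge0. \tag{3.15}$$
Both symbols are bounded, so (3.15) extends to all of $L^2(\mathbb R;H)$.

Apply (3.15) to the step function $\rho(s)=\rho_{\lfloor s\rfloor}$. This gives the same inequality for sequences, with each symbol $f$ replaced by
$$\sum_{j\in\mathbb Z}\frac{\sin^2(\omega/2)}{(\omega/2+\pi j)^2}f(\omega+2\pi j).$$
The weights sum to $1$, and those with $j\ne0$ sum to $O(\omega^2)$. Hence $M/(1+M)$ is replaced by a symbol $m_0=M+O(\omega^2)$ with $\mathrm{Re}\,m_0\ge0$, and $Q$ is replaced by a symbol that is at most $Q+O(\omega^2/L)$.

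Finally, sum (3.2) over consecutive terms of the sequence to get
$$(\Phi\rho,|1-e^{-i\omega}|^2\rho)\ge\tfrac2{\pi^2}(\rho,\omega^2\rho).$$
Since $2/\pi^2>1/6$, the symbol $m=m_0+|1-e^{-i\omega}|^2$ satisfies (3.9) for large $L$. It satisfies (3.10) by (3.13).

**Step 3.** We choose the coefficients so that, with $\tilde m=m+1/(100n)$ and an absolute constant $c_2>0$,
$$\mathrm{Re}\big(g(e^{-i\omega})\overline{\tilde m}\big)+\omega^2/12\ge c_2q,\qquad Q\le c_2q/4\qquad(0<\omega\le\pi). \tag{3.16}$$

Let $c_1\ge7$ be a constant with $c_1\gamma\le10^{-4}$. Put $\sigma=2-2\theta/\pi-c_1\Delta$, so that $1/2\le\sigma\le2$, and define
$$g(z)=\sum_{j\ge1}g_jz^j=\varepsilon z\exp\int_1^n\frac{\sigma(y)}{1+(1-z)y}\,\frac{dy}y. \tag{3.17}$$
This function is analytic for $|z|<1+1/n$. Its coefficients are real and absolutely summable. Replacing $1-e^{-i\omega}$ by $i\omega$ changes the integral by $O\big(\int_0^\infty\omega^2(1+\omega^2y^2)^{-1}dy\big)=O(\omega)$. Thus $g(e^{-i\omega})=\varepsilon\Theta e^{-i\psi}(1+O(\omega))$, where
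$$\log\Theta=\int_1^n\frac{\sigma}{1+\omega^2y^2}\frac{dy}y,\qquad\psi=\int_1^n\frac{\sigma\,\omega\,dy}{1+\omega^2y^2}.$$
The first integral is $\int_1^{\min\{n,1/\omega\}}\sigma\,dy/y+O(1)$. By (3.4), (3.5) and (3.7),
$$|\log\Theta-\log P_\omega|\le1/\gamma+8c_1+O(1). \tag{3.18}$$

Suppose first that $\omega\le\gamma^2$, so that $\omega\le\gamma\sqrt\omega\le\delta$. Write $\theta_\omega=\theta(1/\omega)$. By (3.10), there is an absolute constant $c_0$ such that
$$\frac{\mathrm{Re}(g\overline{\tilde m})}{\varepsilon\Theta}\ge\omega\big(\sin(\psi+\theta_\omega)-c_0\delta\big)+\frac{\cos\psi-c_0\delta}{100n}. \tag{3.19}$$
Only the bounds $1/2\le\sigma\le2$ were used here, so $c_0$ is independent of $c_1$. Fix $c_1=7(c_0+1)$ and $\gamma=10^{-4}/c_1$. We claim that the right side of (3.19) is at least $\omega\delta+1/(200n)$.

If $\omega\le1/(2n)$, then $0\le\psi\le2n\omega\le1$. So $\sin(\psi+\theta_\omega)\ge0$ and $\cos\psi\ge0.54$. The claim follows from $c_1\delta\le8\cdot10^{-4}$.

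If $1/(2n)\le\omega\le\gamma^2$, then $\psi\ge\frac12(\arctan n\omega-\arctan\omega)\ge1/5$. For an upper bound, use the probability measure $dp=\frac2\pi\omega(1+\omega^2y^2)^{-1}dy$ on $(0,\infty)$. Fubini's theorem and (3.7) give
$$\Big|\int\theta\,dp-\theta_\omega\Big|\le\delta,\qquad\frac\pi2\int\Delta\,dp\ge\frac23\delta,\qquad p((n,\infty))\ge\frac1{4n\omega}.$$
Since $\psi\le\frac\pi2\int\sigma\,dp-\frac\pi4p((n,\infty))$, it follows that
$$\frac15\le\psi+\theta_\omega\le\pi-\frac{c_1\delta}2-\frac1{10n\omega}.$$
Each subtracted term is at most $1/5$. Hence
$$\sin(\psi+\theta_\omega)\ge\frac1\pi\Big(\frac{c_1\delta}2+\frac1{10n\omega}\Big)\ge(c_0+1)\delta+\frac1{32n\omega},$$
which proves the claim.

For $\gamma^2\le\omega\le\pi$, the quantities $q$, $\Theta$ and $|\tilde m|$ are bounded by constants depending only on $\gamma$. Fix $\varepsilon$ so small that $|g\tilde m|\le\omega^2/24$ on this range. Together with the claim and (3.18), this gives the first inequality of (3.16), with $c_2$ independent of $L,n,K$. Now fix $L$ so large that Step 2 applies and (3.10) gives the second inequality.

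**Step 4.** We show that the sequence $\{w_k\}$ in (3.1), continued for all $k$, is square summable. We use the homotopy argument of [15].

For $\tau\ge0$, consider the equation
$$\Phi\rho_k+\tau\rho_k+\sum_{j=1}^kg_j\rho_{k-j}=f_k,\qquad k\ge0. \tag{3.20}$$
It has a unique solution, found recursively. Call $\tau$ *stable* if $f\in\ell^2$ always implies $\rho\in\ell^2$. Taking the inner product with $\rho$ on initial segments shows that every $\tau>\sum|g_j|$ is stable.

If $\tau$ is stable and $f\in\ell^2$, then (3.2), (3.9), (3.10) and (3.16) give
$$(f,\tilde m\rho)\ge\tfrac12c_2(\rho,q\rho).$$
By (3.8), $\|\rho\|\le c_3\|f\|$, where $c_3$ may depend on $n$ but not on $\tau$. Each $\rho_k$ depends only on $f_0,\dots,f_k$, so the same bound holds on initial segments.

Let $\tau'\ge0$ and $|\tau'-\tau|\le1/(2c_3)$. Move $(\tau'-\tau)\rho$ to the right side of the equation for $\tau'$. On every initial segment we then get $\|\rho\|\le2c_3\|f\|$, so $\tau'$ is stable. After finitely many such steps, $\tau=0$ is stable.

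In (3.1), put $\xi_k=x_k-x_0$, $e_k=\chi_kr_0$ and $\rho=w-e$. Then $\xi=\Phi\rho=-gw$. This is (3.20) with $\tau=0$ and $f=-ge$. Hence $\rho,w,\xi\in\ell^2$.

**Step 5.** We estimate the error.

Let $\xi^*=\Phi(-e)$, so that $\xi^*_k=x_{t,v}-x_0$ for $\ell\le k\le2\ell$. From the form of $\chi$ and the Lipschitz continuity of $\Phi$,
$$\|e\|^2+t^2\|\xi^*\|^2\lesssim\ell\|r_0\|^2,\qquad(e,\omega^2e)+t^2(\xi^*,\omega^2\xi^*)\lesssim\|r_0\|^2/\ell. \tag{3.21}$$
In particular, $(e,|\omega|e)\lesssim\|r_0\|^2$. Use the inequalities
$$\tfrac12\|\hat w\|^2-\|\hat e\|^2\le\|\hat\rho\|^2\le2\|\hat w\|^2+2\|\hat e\|^2$$
in (3.9). With (3.10) and (3.16), this gives
$$(\xi,mw)\ge(\xi,me)+\big(w,(\omega^2/12-c_2q/2)w\big)-O(P(n)\|r_0\|^2).$$
By (3.2), $(\xi,w)\ge t\|\xi-\xi^*\|^2+(\xi^*,w)$. By (3.16) and $\xi=-gw$, we have $(\xi,\tilde mw)\le(w,(\omega^2/12-c_2q)w)$. Combining these three inequalities,
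$$\frac{t\|\xi-\xi^*\|^2}{100n}+\frac{c_2}2(w,qw)\le\|\xi\|\|me\|+\frac{|(\xi^*,w)|}{100n}+O(P(n)\|r_0\|^2).$$
Assume $\ell\ge n$. Since $|m|\lesssim|\omega|$, Young's inequality, (3.8) and (3.21) give
$$\|\xi\|\|me\|\le\frac{t\|\xi-\xi^*\|^2}{200n}+O\Big(\frac{\|r_0\|^2}t\Big),\qquad\frac{|(\xi^*,w)|}{100n}\le\frac{c_2}2(w,qw)+O\Big(\frac{\ell\|r_0\|^2}{nt^2P(n)}\Big).$$
Therefore
$$\|\bar x-x_{t,v}\|^2\le\frac{\|\xi-\xi^*\|^2}\ell\lesssim\frac{\|r_0\|^2}{t^2}\Big(\frac n\ell\big(1+tP(n)\big)+\frac1{tP(n)}\Big).$$
For $\Lambda\ge1$, take $n=Ln_K(\Lambda/t)$ and $\ell=\lceil\Lambda^2n\rceil$. Then $tP(n)=L\Lambda$, the last bracket is $O(1/\Lambda)$, and $\ell\lesssim\Lambda^3n_K(1/t)$ by (2.4). Choosing $\Lambda$ to be a large multiple of $\eta^{-2}$ completes the proof. □

**Theorem 3.2.** *For every admissible $K$ there is a method, using only evaluations of $S$ and linear combinations with coefficients determined by $K$, with the following property. Let $S$ be of type $K$ with $\mathrm{Fix}(S)\neq\emptyset$, and let $x^*$ be its fixed point of minimum norm. Then the output $y_N$ available after $N$ evaluations converges strongly to $x^*$, and*
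$$\|y_N-Sy_N\|\lesssim\frac{\|x^*\|}{r_K(N)},\quad\forall N\ge1.$$

*Proof.* By a *$t$-reduction* we mean a procedure that, given $v$ and $x$, returns $x'$ with $\|D_{t,v}x'\|\le\frac14\|D_{t,v}x\|$. Its cost is its number of evaluations.

**Step 1.** We use reductions to convert a small distance into a small residual.

Let $0\le t\le1$, let $p$ be a zero of $D_{t,v}$, and let $\bar x\in H$. Put $d=\|\bar x-p\|$, $\tau_j=2^{1-j}$, and
$$D^{(j)}x=D_{t,v}x+\tau_j(x-\bar x).$$
This operator has the form $D_{t+\tau_j,v_j}$. Its zero $p_j$ satisfies $\langle\bar x-p_j,p_j-p\rangle\ge0$, so $\|p_j-\bar x\|\le d$. Put $z_0=\bar x$, and obtain $z_j$ from $z_{j-1}$ by a reduction for $D^{(j)}$.

We claim that $\|D^{(j)}z_j\|\le\tau_jd$. This holds for $j=0$ because $D_{t,v}$ is $2$-Lipschitz. If it holds for $j$, strong monotonicity gives $\|z_j-\bar x\|\le2d$. Hence $\|D^{(j+1)}z_j\|\le4\tau_{j+1}d$, and the claim holds for $j+1$. In particular,
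$$\|D_{t,v}z_J\|\le3\tau_J\|\bar x-p\|. \tag{3.22}$$
If each $t'$-reduction used costs at most $c_*n_K(1/t')$, then by (2.4) the point $z_J$ costs at most $4c_*n_K(1/\tau_J)$.

**Step 2.** We construct $t$-reductions of cost at most $c_*n_K(1/t)$, with $c_*$ absolute.

For $t\ge1/128$, iterate the contraction $I-(1+t)^{-1}D_{t,v}$. Each step divides the residual by at least $1+t$, so a bounded number of steps suffices.

For $t<1/128$, apply Theorem 3.1 with $x_0=x$ and $\eta=1/1536$. Then apply Step 1 to its output $\bar x$, stopping when $64t\le\tau_J<128t$. By (3.22), this is a $t$-reduction. It calls only $t'$-reductions with $t'\ge65t$, so the recursion terminates. By induction and (2.4), its cost is at most
$$2c(\eta)n_K(1/t)+4c_*n_K(1/(64t))\le\big(2c(\eta)+c_*/2\big)n_K(1/t).$$
The induction closes when $c_*$ is large enough.

**Step 3.** We follow the net $\{x_t\}$ of Lemma 2.2.

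Put $t_j=2^{-j}$ and $x^{(-1)}=0$. For $j\ge0$, let $x^{(j)}$ be the result of Step 1 with $t=t_j$, $v=0$, $\bar x=x^{(j-1)}$ and $\tau_J=t_j/8$. Then
$$\|x^{(j)}-x_{t_j}\|\le t_j^{-1}\|D_{t_j,0}x^{(j)}\|\le\tfrac38\|x^{(j-1)}-x_{t_j}\|.$$
By Lemma 2.2, $\|x_{t_j}-x_{t_{j-1}}\|$ is at most $2\|x^*\|$ and tends to zero. So the three displayed quantities are at most $\frac65\|x^*\|$ and tend to zero. Consequently,
$$x^{(j)}\to x^*,\qquad\|Dx^{(j)}\|\le4t_j\|x^*\|.$$
The last inequality also holds for $j=-1$.

The total cost of $x^{(0)},\dots,x^{(j)}$ is $O(n_K(2^j))$. Let $y_N=x^{(j)}$ be the last point completed within $N$ evaluations. Then $N\lesssim n_K(2^{j+1})$, so $r_K(N)\lesssim2^j$ by (2.4). This proves the estimate. □

The next theorem applies to all deterministic methods, including those whose queries leave the span of the previous answers.

**Theorem 3.3.** *There is an absolute constant $c$ with the following property. Let $H$ be infinite-dimensional, $K$ admissible, $N\ge1$ and $\varrho\ge16$. For every deterministic method that makes $N$ evaluations, there is an affine mapping $S$ of type $K$ with $\|x^*\|=1$ and*
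$$\mathrm{dist}(x,\mathrm{Fix}(S))\le\varrho\|x-Sx\|,\quad\forall x\in H, \tag{3.23}$$
*on which the output $x_N$ satisfies*
$$\|x_N-Sx_N\|\ge\frac2\varrho\exp\Big(-\frac{cN}{n_K(\varrho)}\Big).$$
*In particular, the choice $\varrho=16r_K(N)$ gives $\|x_N-Sx_N\|\gtrsim1/r_K(N)$.*

*Proof.* **Step 1.** We prove a polynomial inequality.

Let $\Omega=\{(1+\zeta)^{-1}:\zeta\in K,\ |\zeta|\le\varrho\}$. Let $\mathcal P$ be the set of real polynomials $f$ of degree at most $N$ with $f(0)=1$. For $f\in\mathcal P$, set
$$b=\max_{z\in\Omega}|zf(z)|,\qquad\tilde f(\zeta)=\frac1{1+\zeta}f\Big(\frac1{1+\zeta}\Big),\qquad u=\log^+(|\tilde f|/b).$$
Since $[1/2,1]\subset\Omega$, Bernstein's growth inequality for a polynomial bounded on an interval gives $|zf(z)|\le15^{N+1}b$ for $|z|\le1$. Thus $u\lesssim N$ on $|\zeta|=2$. Lemma 2.3 and (2.4) give $u\le cN/n_K(\varrho)$ on $|\zeta|=\varrho$. The integral of $\tilde f$ around that circle is $2\pi i$. Therefore
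$$b\ge b_0:=\varrho^{-1}e^{-cN/n_K(\varrho)}.$$

**Step 2.** We realize this inequality by an affine mapping.

By the minimax theorem, there is a probability measure on $\Omega$ for which the integral of $|zf(z)|^2$ is at least $b_0^2$ for every $f\in\mathcal P$. Only finitely many moments are involved. By Carathéodory's theorem, we may take the measure to have atoms $z_1,\dots,z_k$ with masses $a_1,\dots,a_k$.

Regard $E=\mathbb C^k$ as a real Hilbert space. Put $Z=\mathrm{diag}(z_i)$ and $p=(\sqrt{a_i})_i$. Then $\|p\|=1$, and $\|Zf(Z)p\|\ge b_0$ for all $f\in\mathcal P$. For a linear isometry $U:E\to H$, define
$$Dx=UZ(U^*x-p),\qquad S=I-2D.$$
The complexification of $Z^{-1}$ is normal, and its eigenvalues lie in the convex set $1+K$. So (2.3) holds. Moreover, $x^*=Up$, and (3.23) follows from $\|Z^{-1}\|\le1+\varrho$.

**Step 3.** We choose $U$ against the method.

Let $E_j$ be the real span of $Zp,\dots,Z^jp$, with $E_0=\{0\}$. Suppose that $U$ has been defined on $E_j$ when the method queries $x_j$, where $0\le j<N$. Extend $U$ isometrically to $E_{j+1}$ so that $U(E_{j+1}\ominus E_j)$ is orthogonal to $x_0,\dots,x_j$. Answer the query with
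$$x_j-2UZ\big((U|_{E_j})^*x_j-p\big).$$
After the output $x_N$ is produced, extend $U$ to $E$ so that $U(E\ominus E_N)$ is orthogonal to $x_0,\dots,x_N$.

Then $U^*x_j\in E_j$ for every $j\le N$, so all answers agree with the final mapping $S$. Also, $p-U^*x_N=f(Z)p$ for some $f\in\mathcal P$. Hence $\|x_N-Sx_N\|\ge2b_0$. □

The same function $n_K$ governs linear convergence.

**Corollary 3.4.** *Let $H$ be infinite-dimensional, $K$ admissible, $\varrho\ge16$ and $0<\epsilon\le\varrho^{-2}$. Consider the mappings of type $K$ that satisfy (3.23) and $\|x^*\|\le1$. The optimal worst-case number of evaluations with which a deterministic method finds a point within $\epsilon$ of $\mathrm{Fix}(S)$ is $\asymp n_K(\varrho)\log(1/\epsilon)$.*

*Proof.* Use (3.22) with $t=0$ and the first $\tau_J\le1/(12\varrho)$. By (3.23), this halves the distance to $\mathrm{Fix}(S)$ at cost $O(n_K(\varrho))$. Repetition gives the upper bound. The lower bound follows from Theorem 3.3 and $\|x-Sx\|\le2\,\mathrm{dist}(x,\mathrm{Fix}(S))$. □

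It remains to find the type of a superposition. For $0<\varphi<\pi/2$ and $0<\psi<\pi$, put
$$K(\varphi,\psi)=\{\zeta:\mathrm{Re}(e^{\pm i\varphi}\zeta)\ge\sin\varphi\cot\psi\}.$$
The parameter $\varphi$ fixes the directions of two symmetric lines, and $\psi$ fixes their position. In each direction, the parameters $\psi$ add.

**Theorem 3.5.** *If $S_1$ and $S_2$ are of types $K(\varphi,\psi_1)$ and $K(\varphi,\psi_2)$, and $\psi=\psi_1+\psi_2<\pi$, then $S_2S_1$ is of type $K(\varphi,\psi)$.*

*Proof.* Put $u_0=\partial X$, $u_1=\partial(S_1X)$, $u_2=\partial(S_2S_1X)$ and $d_j=u_{j-1}-u_j$. Then
$$\langle u_0+u_2,u_0-u_2\rangle=\langle u_0+u_1,d_1\rangle+\langle u_1+u_2,d_2\rangle+2i\,\mathrm{Im}\langle d_1,d_2\rangle .$$
So it suffices to show that
$$\cot\psi_1\|d_1\|^2+\cot\psi_2\|d_2\|^2\mp2\,\mathrm{Im}\langle d_1,d_2\rangle-\cot\psi\,\|d_1+d_2\|^2\ge0.$$
After multiplication by $\sin\psi$, the left side is at least
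$$\frac{\sin\psi_2}{\sin\psi_1}\|d_1\|^2+\frac{\sin\psi_1}{\sin\psi_2}\|d_2\|^2-2\|d_1\|\|d_2\|\ge0.\qquad\square$$

When $\varphi\to0$ with the ratios $\psi_j/\varphi$ fixed, this rule becomes the formula of Ogura and Yamada [18] for a composition of averaged mappings.

**Remark 3.6.** The method needs to know $K$ and may evaluate $S$ anywhere in $H$. We count evaluations only, and the absolute constants have not been optimized. The rate in Theorem 3.2 concerns the residual, not the distance to $x^*$. The lower bound concerns all mappings of type $K$, and is not claimed for every subclass of superpositions.

**Remark 3.7.** Formula (1.3) gives the following optimal rates. In the last row, the constants depend on $a$.

| Subset $K$ of $\{\mathrm{Re}\,\zeta\ge0\}$ | Order of $1/r_K(N)$ |
|---|---|
| the whole half-plane | $1/N$ |
| $[0,\infty)$ | $1/N^2$ |
| $\lvert\mathrm{Im}\,\zeta\rvert\le b$, where $b\ge1$ | $\min\{1/N,\ b/N^2\}$ |
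| $\lvert\mathrm{Im}\,\zeta\rvert\le a\,\mathrm{Re}\,\zeta/\log(e^2+\mathrm{Re}\,\zeta)$, where $a>0$ | $(\log 2N)^{a/\pi}/N^2$ |

In the third row, $\vartheta(r)=\arcsin\min\{1,b/r\}$. In the fourth, $\vartheta(r)=a/\log r+O(1/\log^2r)$.

Our final example returns to problem (1.1), with nonlinear data that need not come from a minimization problem.

**Example 3.8.** Let $f_1,f_2$ be continuous convex functions on $H$, and let $0\le\vartheta_0<\pi/2$. Let $V_1,V_2:H\to H$ be Lipschitz and of class $C^1$, with the numerical ranges of their derivatives in the sector $\Sigma=\{|\arg\zeta|\le\vartheta_0\}$. Take
$$F(x,y)=\langle V_1x,y-x\rangle,\qquad G(x,y)=f_1(y)-f_1(x).$$
Let $R$ be the sum of $V_2$ and the subdifferential of $f_2+\iota_C$, where $\iota_C$ is the indicator function of $C$. Suppose that $A,B$ are gradients and that $\Gamma\ne\emptyset$.

If $X$ is a surface and $Y=J^R_\lambda X$, then $Y=\mathrm{prox}_{\lambda(f_2+\iota_C)}(X-\lambda V_2Y)$. By Lemma 2.1(ii), $\langle\partial Y,\partial X-\partial Y\rangle\in\Sigma$. So $J_\lambda^R$ is of type $K(\varphi,\varphi)$ for $0<\varphi<\pi/2-\vartheta_0$. The same holds for $T_\mu$. Lemma 2.1(ii) and Theorem 3.5 now show that the mapping (1.2) is of type $K(\varphi,\Psi(\varphi))$ for these $\varphi$, provided that
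$$\Psi(\varphi):=2\varphi+\mathrm{arccot}\Big(\Big(\frac{2\alpha}\lambda-1\Big)\cot\varphi\Big)+\mathrm{arccot}\Big(\Big(\frac{2\beta}\mu-1\Big)\cot\varphi\Big)<\pi .$$
Let $\varphi^*>0$ be the supremum of the angles satisfying both restrictions. Since $\Psi'\ge2$, we have $\pi-\Psi(\varphi)\ge2(\varphi^*-\varphi)$ for $\varphi<\varphi^*$. Thus $S$ is of the admissible type
$$K=\big\{\zeta:\ \mathrm{Re}\,\zeta\ge0,\ \ \mathrm{Re}(e^{\pm i\varphi}\zeta)\ge-(\varphi^*-\varphi)^{-1}\ \text{ for }0<\varphi<\varphi^*\big\}.$$
Taking $\varphi=\varphi^*-r^{-1/2}$ for large $r$ gives $\vartheta(r)\le\pi/2-\varphi^*+O(r^{-1/2})$. By Theorem 3.2, $y_N$ converges strongly to the point of $\Gamma$ of minimum norm, and
$$\|y_N-Sy_N\|=O\big(\|x^*\|N^{-1-2\varphi^*/\pi}\big).$$
This is faster than $1/N$ for all the step sizes allowed in (1.2).
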